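\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{The Resolution Limit of PAC-style Bounds\\ on Conditional Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance $V$ of a conformal predictor's conditional coverage controls the fraction of inputs at which it under-covers, but for continuous attributes data cannot show that $V$ is small.
We determine how local an assumption-free guarantee can be.
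Given $n$ evaluation pairs and a good predictor, a debiased nearest-neighbour variance certifies, for most $x\in\R^d$, the coverage on every ball centred at $x$ with probability at least $\rho$, as soon as $\rho\gg n^{-7/6}$.
The smallest of these balls typically contain no data.
The exponent is optimal for every $d\ge2$, and is $5/4$ for $d=1$.
Below the threshold, no method improves on the order of Markov's bound.
With $N\ge n$ unlabelled attributes, $d\ge 2$ and $\rho\le1/N$, the best bound on the fraction of inputs with a local coverage deficit above $\eps$ has order $(V+\sqrt N/n)/(\eps N\rho)^3$, up to logarithms in the first term.
The same threshold decides whether locally valid prediction sets can have oracle length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A conformal algorithm turns a calibration set $D$ into prediction sets $\Gamma(x)$ that cover the label with probability $1-\alpha$ on average over the attribute.
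A user with attribute $x$ is more interested in
\begin{equation}
\label{def p}
 p(x)=\P\{Y\in\Gamma(X)\mid X=x,D\}.
\end{equation}
No informative algorithm controls conditional coverage at all $x$ and for all distributions \citep{vovk2012,lei2014}.
\citet{colombo2026} proposes a PAC-style relaxation, which bounds the fraction of inputs where $p$ is low.
If the marginal coverage is $1-\alpha$, the Markov and Cantelli inequalities give
\begin{equation}
\label{colombo}
 \P_X\{p(X)<1-\alpha-\eps\}\le
 \min\Bigl\{\frac{\alpha}{\alpha+\eps},\ \frac{V}{V+\eps^2}\Bigr\},
 \qquad V=\E_X\{p(X)-(1-\alpha)\}^2 .
\end{equation}
The first bound is the same for all predictors.
The second rewards good ones, and \citet{colombo2026} estimates it by nearest neighbours.
That empirical bound assumes an estimator of $p$ with a known uniform error.
Some assumption is unavoidable, because for non-atomic attributes the constant $p=1-\alpha$ cannot be told from a rapidly alternating $\{0,1\}$-valued function \citep{barber2020}.

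We ask what a nearest-neighbour variance does certify when nothing is assumed.
We keep the PAC-style form, and replace the point $x$ by all balls centred at $x$ with probability at least $\rho$.
The smaller the resolution $\rho$, the closer the guarantee is to conditional validity.
One might expect the limit to be $1/n$, below which the balls are empty.
It is polynomially smaller, and finding it is our main result (Table~\ref{table rates}).

Theorem~\ref{theorem population} bounds the fraction of locally under-covered inputs by a sum of nearest-neighbour variances.
Theorem~\ref{theorem empirical} makes this bound empirical, for every distribution and sample size.
Theorem~\ref{theorem lower} shows that no method does better, jointly in the resolution, the deficit, the two sample sizes and, up to logarithms, the variance $V$.
Corollary~\ref{corollary resolution} gives the resolution limit and shows that the order of Markov's bound is optimal beyond it.
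Corollary~\ref{corollary sets} proves the same threshold for constructing prediction sets.

\begin{table}[t]
\centering
\caption{Optimal distribution-free bounds from $n$ labelled pairs and $N$ unlabelled attributes, for $n\le N\ll n^2$ and $\rho\le1/N$. The term in $V$ is sharp up to logarithms and the other term up to constants. Having no unlabelled data corresponds to $N=n$.}
\label{table rates}
\begin{tabular}{lccc}
\toprule
 & Fraction with deficit above $\eps$ & Resolution limit & Case $N=n$\\
\midrule
$d=1$ & $(V+\sqrt N/n)\,\eps^{-3}(N\rho)^{-2}$ & $N^{-3/4}n^{-1/2}$ & $n^{-5/4}$\\
$d\ge2$ & $(V+\sqrt N/n)\,\eps^{-3}(N\rho)^{-3}$ & $N^{-5/6}n^{-1/3}$ & $n^{-7/6}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Coverage on all balls of probability at least $\rho$ was proposed by \citet{barber2021}.
Their method takes a quantile within each ball, so it needs the balls to contain calibration points.
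Analyses of localized conformal prediction also need a growing local sample \citep{guan2023,conrad2026}.
The diagnostics of \citet{braun2025} bound $V$ from below, and can therefore refute conditional validity but not confirm it.

Upper bounds are available when attributes repeat.
\citet{lee2021} combine an unbiased estimate of a squared error with Chebyshev's inequality, for discrete attributes with a hypothesised support of size $o(n^2)$.
\citet{lee2023} and \citet{johnson2024} use several labels per attribute.
We borrow their debiasing by pairs.
We know of no earlier informative, distribution-free guarantee below $1/n$ for continuous attributes with one label each.

The closest results are in distribution testing.
\citet{dkn2015} show that comparing two distributions on $M$ unknown intervals takes order $M^{4/5}$ samples.
Our threshold for $d=1$, $N=n$ and $V=0$ is essentially a reformulation of that theorem, and the cubic estimate in Theorem~\ref{theorem population} parallels their Lemma~9.
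For axis-aligned rectangles in any fixed $d\ge2$, \citet{dkl2023} obtain $M^{6/7}$, up to logarithms and a dimension-dependent power of the accuracy.
They thus found the same pair of exponents, in a different problem, and they too build test sets from sample points.
Balls need a different statistic and a different lower-bound construction.
Our bounds are also sharp in $\eps$, and cover unlabelled data and imperfect predictors.

Our statistic is a relative of those of \citet{henze1988}, \citet{devroye2018} and \citet{pan2018}, and its analysis uses the overlap argument of \citet{stone1977}.
The lower bound uses two known devices: hiding light cells among heavy ones \citep{batu2000,chan2014}, and matching moments by polynomial extrapolation \citep{wu2019}.

\section{Method}
\label{sec:method}

We condition on $D$, so that $\Gamma$ is fixed.
The attribute has an arbitrary law $\mu$ on $\R^d$.
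The evaluation data are $n\ge2$ labelled pairs and $N\ge n$ unlabelled attributes, all independent.
If there are no unlabelled data, we split the labelled sample and ignore the labels in one half.
Put
\[
 Z=\one\{Y\in\Gamma(X)\},\qquad g=p-(1-\alpha),\qquad R(B)=\int_Bg\,\mathrm d\mu,\qquad V=\int g^2\,\mathrm d\mu .
\]
Thus $V$ is the conditional-coverage variance plus the squared marginal error, and the coverage on a set $B$ is $1-\alpha+R(B)/\mu(B)$.
Throughout,
\[
 (k,\kappa)=(2,1)\quad\text{if }d=1,\qquad (k,\kappa)=(3,3^d+1)\quad\text{if }d\ge2 .
\]

\subsection{Local coverage}

Call a closed ball $B$ \emph{bad} if $\mu(B)\ge\rho$ and its coverage is below $1-\alpha-\eps$, and define
\begin{equation}
\label{def delta}
 \delta(\eps,\rho)=\mu\{x:\text{some ball centred at $x$ is bad}\}.
\end{equation}
A \emph{certificate} of level $\gamma$ is a possibly randomized statistic $\hat\delta$ such that $\P\{\delta(\eps,\rho)\le\hat\delta\}\ge1-\gamma$ for every distribution.

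By the differentiation theorem for measures, the limit of \eqref{def delta} as $\rho\downarrow0$ is at least the left side of \eqref{colombo}.
We shall use the centred maximal inequality \citep[Theorem~2.19]{mattila1995}: there is $C_d$ such that, for all $\mu$, all $\varphi\ge0$ and all $t>0$,
\begin{equation}
\label{maximal}
 \mu\Bigl\{x:\int_B\varphi\,\mathrm d\mu>t\mu(B)\text{ for some ball $B$ centred at }x\Bigr\}\le\frac{C_d}{t}\int\varphi\,\mathrm d\mu .
\end{equation}
If the marginal coverage is at least $1-\alpha$, taking $\varphi=1-p$ gives the local Markov bound
\begin{equation}
\label{markov}
 \delta(\eps,\rho)\le C_d\,\alpha/(\alpha+\eps).
\end{equation}

\subsubsection*{Nearest-neighbour sets}

To break ties, attach an independent uniform variable $\zeta$ to each attribute, and write $\mu$ also for the law of $z=(x,\zeta)$.
Each point $a=(x_a,\zeta_a)$ orders the space as follows.
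For $d\ge2$, sort lexicographically by $(|x-x_a|,|\zeta-\zeta_a|)$.
For $d=1$, sort lexicographically by $(x,\zeta)$, starting at $a$ and wrapping around from $+\infty$ to $-\infty$.

Let $T_a(z)$ be the mass of the points that precede $z$.
Ties have mass zero, so $T_a(z)$ is uniform on $[0,1]$ when $z\sim\mu$.
Every initial segment of mass $t$ equals $\{T_a<t\}$ up to a null set.
The function
\[
 R_a(t)=R(\{T_a<t\})
\]
is $1$-Lipschitz and vanishes at $0$, because $|g|\le1$.

In a block $a_1,\dots,a_m$ of independent attributes, let $B_i$ be the set of points that precede all $a_j$, $j\ne i$, in the order of $a_i$.
For $d\ge2$ this is the ball reaching to the nearest neighbour of $a_i$.
Almost surely,
\begin{equation}
\label{overlap}
 \textstyle\sum_{i\le m}\one(z\in B_i)\le\kappa\qquad\text{for every }z .
\end{equation}
For $d=1$ the sets are disjoint.
For $d\ge2$, suppose $z\in B_i\cap B_j$.
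If $x_i,x_j\ne x$, then $x_ix_j$ is a longest side of the triangle $xx_ix_j$, so the angle at $x$ is at least $\pi/3$.
A volume comparison allows at most $3^d-1$ such directions.
If $x_i=x_j=x$, then $\zeta$ lies strictly between $\zeta_i$ and $\zeta_j$, which allows at most two further indices.

The mass $\tau_m=\mu(B_1)$ is independent of $a_1$ and has density $(m-1)(1-t)^{m-2}$.
Hence $\E(m\tau_m)^j\le j!$, and
\begin{equation}
\label{density}
 \text{the density of $\tau_m$ is at least $(m-1)e^{-2}\ge m/15$ on }[0,2/m].
\end{equation}
In the next two theorems $N=2^J$, which can be arranged by discarding at most half of each sample.
For $m\in\{2,4,\dots,N\}$ and $a\sim\mu$, define
\[
 \psi_m=m^2\,\E R(B_1)^2=m^2\,\E R_a(\tau_m)^2,\qquad \Psi=\sum_m\psi_m .
\]

\begin{theorem}[Nearest-neighbour bound]
\label{theorem population}
For every distribution and all $\eps,\rho\in(0,1]$,
\begin{equation}
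\label{population}
 \delta(\eps,\rho)\le\frac{2^{14}\,\Psi}{\eps^3\min(1,N\rho)^k},
 \qquad\text{and}\qquad \Psi\le4\kappa V\log_2N .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem population}]
For a bad ball of mass $t\ge\rho$, let $m$ be the largest block size with $mt\le2$.
Then $mt\ge\min(1,N\rho)$.

Let $d\ge2$ and let the ball be centred at $x_a$.
It is an initial segment for $a$, so $R_a(t)<-\eps t$, and $|R_a|\ge\eps t/2$ on $[t-\eps t/2,t]$.
By \eqref{density},
\[
 m^2\,\E\{R_a(\tau_m)^2\mid a\}\ge\frac{m^3}{15}\Bigl(\frac{\eps t}2\Bigr)^3\ge\frac{\eps^3\min(1,N\rho)^3}{120}.
\]
Summing over block sizes and integrating over $a$ proves the first inequality.

Let $d=1$, and let $F$ be the distribution function of the lexicographic order.
Put $G(y)=R(\{F<y\})$ on $[0,1]$ and $G(y+1)=G(y)+G(1)$.
Then $G$ is $1$-Lipschitz and
\[
 \Psi=\int_0^1w(y)\,\mathrm dy,\qquad w(y)=\sum_mm^2\,\E\{G(y+\tau_m)-G(y)\}^2 .
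\]
Under $F$, the bad ball corresponds to an interval $I$ of length $t$.
Across one half $I'$ of it, $G$ changes by more than $\eps t/2$.
Take any $y'$ within distance $1/m$ to the right of $I'$.
Then $G(y')$ differs by at least $\eps t/4$ from the value of $G$ at one end of $I'$.
So $|G(y')-G(y)|\ge\eps t/8$ for $y$ in a subinterval of $I'$ of length $\eps t/8$.
As $y'-y\le2/m$, \eqref{density} gives
\[
 \int_Iw\ge m^2\cdot\frac m{15}\cdot\frac1m\Bigl(\frac{\eps t}8\Bigr)^3\ge t\,\frac{\eps^3\min(1,N\rho)^2}{7680}.
\]
The union of the interiors of these intervals has length at least $\delta(\eps,\rho)$.
Any compact subset of it is covered by finitely many of the interiors, with no point in more than two.
Summing over such a cover proves the first inequality.

For the second, $R(B_1)^2\le\tau_m\int_{B_1}g^2\,\mathrm d\mu$.
Fix $z$ and write $T=T_{a_1}(z)$.
Then
\begin{align*}
 m^2\,\E\{\tau_m\one(z\in B_1)\}
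 &=m^2\,\E\bigl[(1-T)^{m-1}\{T+(1-T)/m\}\bigr]\\
 &\le2m\,\E(1-T)^{m/2-1}\le4\kappa .
\end{align*}
Here we used $(1+mT)(1-T)^{m/2}\le2$, and then the expectation of \eqref{overlap} for a block of size $m/2$.
Hence $\psi_m\le4\kappa V$.
\end{proof}

A few nearest-neighbour balls are, by chance, far smaller than $1/N$.
We cannot tell which ones they are.
We do not need to, since the other balls enter $\Psi$ as squares and cannot cancel them.

\subsection{Variance estimation}

For each $m$, divide the unlabelled sample into $N/m$ blocks of size $m$, and let $B_{m,1},\dots,B_{m,N}$ be the resulting sets.
With $\xi_l=Z_l-(1-\alpha)$ for the labelled pairs, define
\begin{equation}
\label{estimator}
 \hat V_m=\frac{m^2}{Nn(n-1)}\sum_{i=1}^N\Bigl\{\Bigl(\sum_{X_l\in B_{m,i}}\xi_l\Bigr)^2-\sum_{X_l\in B_{m,i}}\xi_l^2\Bigr\},
 \qquad\hat\Psi=\sum_m\hat V_m .
\end{equation}
Subtracting the diagonal removes the bias due to label noise.

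\begin{theorem}[Empirical bound]
\label{theorem empirical}
For $\gamma\in(0,1)$, let
\[
 \hat U=2\max(\hat\Psi,0)+300(\kappa/\gamma)^{2/3}\sqrt N/n .
\]
For every distribution, with probability at least $1-\gamma$,
\begin{equation}
\label{certificate}
 \delta(\eps,\rho)\le\frac{2^{14}\,\hat U}{\eps^3\min(1,N\rho)^k}\qquad\text{for all }\eps,\rho\in(0,1].
\end{equation}
Moreover, $\E\hat U\le12\kappa V\log_2N+600(\kappa/\gamma)^{2/3}\sqrt N/n$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem empirical}]
Fix $m$ and write $B_i=B_{m,i}$, $W_i=mR(B_i)$ and $\tau=\mu(B_1)$.
Since $|W_1|\le m\tau$ and $\E W_1^2=\psi_m$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{moments}
 \E(m\tau W_1^2)\le\sqrt{4!\,\psi_m}\le5\sqrt{\psi_m},\qquad
 \E W_1^4\le\sqrt{6!\,\psi_m}\le27\sqrt{\psi_m}.
\end{equation}

Given the unlabelled sample, $\hat V_m$ is a $U$-statistic with kernel $\xi\xi'H(z,z')$, where
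$H(z,z')=(m^2/N)\sum_i\one(z,z'\in B_i)$.
Its conditional mean is $S_m=N^{-1}\sum_iW_i^2$, so $\E\hat V_m=\psi_m$.
By Hoeffding's variance formula, its conditional variance is at most
\[
 \frac4n\int\Bigl\{\frac mN\sum_i\one(z\in B_i)W_i\Bigr\}^2\mathrm d\mu(z)+\frac4{n^2}\iint H^2\,\mathrm d\mu\,\mathrm d\mu .
\]
By \eqref{overlap}, each $z$ lies in at most $\kappa N/m$ sets.
The first integral therefore has expectation at most $\kappa\E(m\tau W_1^2)$.
Also $H\le\kappa m$, so the second has expectation at most $\kappa m\,\E(m\tau)^2\le2\kappa m$.
The expected conditional variance is thus at most $20\kappa\sqrt{\psi_m}/n+8\kappa m/n^2$.

Next let $\Sigma=\sum_{i\le m}W_i^2$ be the sum over one block, so that $\Var S_m=\Var\Sigma/(Nm)$.
For $m\ge4$, let primes denote quantities computed after deleting $a_m$, with $W_i'=mR(B_i')$.
Then
\[
 \Sigma-\Sigma'=W_m^2+\sum_{i<m}\one(a_m\in B_i')(W_i^2-W_i'^2),
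\]
with at most $\kappa+1$ non-zero terms.
The event $a_m\in B_i'$ says that $a_m$ is the nearest neighbour of $a_i$.
By symmetry, $\sum_{i<m}\E\{\one(a_m\in B_i')W_i^4\}=\E W_1^4$.
The mass $\tau'=\mu(B_1')$ has density at most $1/(1-t)$ with respect to the law of $\tau$.
Hence
\[
 \sum_{i<m}\E\{\one(a_m\in B_i')W_i'^4\}\le\E\{(m\tau')^4|W_1'|\}
 \le\E\frac{(m\tau)^4|W_1|}{1-\tau}\le\sqrt{8!\,\psi_m}\le201\sqrt{\psi_m}.
\]
The third inequality uses
\[
 \E\frac{(m\tau)^8}{(1-\tau)^2}=\frac{8!\,m^8}{(m-3)(m-2)\,m(m+1)\cdots(m+5)}\le8!,
\]
which holds because $(m-3)(m+4)(m+5)$ and $(m-2)(m+2)(m+3)$ are at least $m^3$.
The Efron--Stein inequality now gives
\[
 \Var\Sigma\le m\,\E(\Sigma-\Sigma')^2\le m(\kappa+1)(27+27+201)\sqrt{\psi_m}\le510\,\kappa m\sqrt{\psi_m}.
\]
For $m=2$ the same bound follows from $\Var\Sigma\le4\E W_1^4$.
As $N\ge n$,
\[
 \Var\hat V_m\le530\,\kappa\sqrt{\psi_m}/n+8\kappa m/n^2 .
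\]

Put $\eta=\sqrt N/n$ and sum the standard deviations over $m$.
We have $\sum_m\psi_m^{1/4}\le J^{3/4}\Psi^{1/4}$ and $Jn^{-2/3}\le J2^{-J/6}\eta\le3.2\,\eta$.
With Young's inequality, these give
\[
 \sqrt{\Var\hat\Psi/\gamma}\le\sqrt{\kappa/\gamma}\,\bigl(58\,\eta^{3/4}\Psi^{1/4}+10\,\eta\bigr)
 \le\Psi/2+150(\kappa/\gamma)^{2/3}\eta .
\]
By Chebyshev's inequality, $\Psi\le\hat U$ with probability at least $1-\gamma$.
Also $\E\max(\hat\Psi,0)\le\Psi+(\Var\hat\Psi)^{1/2}$.
Both claims follow from Theorem~\ref{theorem population}.
\end{proof}

Like the Cantelli bound in \eqref{colombo}, the certificate is small when $V$ is small.
Its validity does not depend on estimating $p$ well at any point.

\subsection{Lower bound}

We treat certificates as functions of the pairs $(X_l,Z_l)$ and the unlabelled attributes.
This loses nothing when $\Gamma(x)$ and its complement are non-empty, since $Y$ can then be generated from $(X,Z)$ by a fixed rule.

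\begin{theorem}[Optimality]
\label{theorem lower}
For $\alpha\in(0,\frac12]$ there are $c_\alpha>0$ and $n_\alpha$ with the following property.
Let $n_\alpha\le n\le N$, $0<\rho\le1/N$, $0<\eps\le\alpha/9$ and $\sigma^2\in[0,1]$.
For every certificate $\hat\delta$ of level $1/10$, there is a distribution with marginal coverage $1-\alpha$ and $V\le\sigma^2$ under which, with probability at least $\frac12$,
\begin{equation}
\label{lower}
 \hat\delta\ge c_\alpha\min\Bigl\{1,\ \frac{\sigma^2/\log^8N+\sqrt N/n}{\eps^3(N\rho)^k}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem lower}]
Constants $c$ and $C$ depend only on $\alpha$, and $[y]$ denotes the unit point mass at $y$.
For $d\ge2$ we work in a plane of $\R^d$.

\emph{Step 1: cells.}
Let $L\ge1$.
Draw independently $b$ uniform on the interval $(1,2)$ and $\log S$ uniform on $(-2L,-L)$.
For $d\ge2$, draw a centre $\theta$ uniformly from the unit square and put
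\[
 t(x)=(|x|^2-2\theta\cdot x-b)/S .
\]
For $d=1$, put $\theta=0$ and $t(x)=(x-b)/S$.
The \emph{ring} is $\{0\le t\le1\}$.
In the plane it is an annulus centred at $\theta$, with area $\pi S$ whatever the values of $\theta$ and $b$.
For a uniform point of the ring, $t$ is uniform and independent of the direction from $\theta$.

For $0\le u,v\le1$, a cell of type $(u,v)$ has mass $u/N$ spread uniformly on the ring and mass $v/N$ at the centre.
In a \emph{quiet} cell, $g=0$.
In an \emph{active} cell, $g=0$ at the centre and $g=\omega h(t)$ on the ring, where $\omega$ is a fair random sign and
\[
 h(t)=\alpha\quad\text{if }\tfrac14<t<\tfrac34,\qquad h(t)=-\alpha\quad\text{otherwise}.
\]
Note that $\int_0^1h=0$ and $h(t)=h(1-t)$.

Let $\bj=(j_1,\dots,j_4)$ count the labelled ring points, unlabelled ring points, labelled centre points and unlabelled centre points observed in a cell.
Put $r=j_1+j_2$ and $s=j_3+j_4$.
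Let $Q_\bj$ and $A_\bj$ be the laws of these observations in a quiet and an active cell, averaged over $(\theta,b,S,\omega)$.
They do not depend on the type, and $A_\bj\le\alpha^{-j_1}Q_\bj$.
Call $\bj$ \emph{revealing} if
\begin{equation}
\label{revealing}
 j_1\ge2,\qquad r\ge3,\qquad r+s\ge k+1 .
\end{equation}

\emph{Step 2: if $\bj$ is not revealing, then $\mathrm{TV}(A_\bj,Q_\bj)\to0$ as $L\to\infty$.}
If $j_1\le1$, averaging over $\omega$ gives $A_\bj=Q_\bj$.
Otherwise $r\le2$, or else $d\ge2$, $r=3$ and $s=0$.
Extra observations can only increase total variation, so two cases suffice.

Suppose we see $\theta$ and two labelled ring points, with coordinates $t_1,t_2$.
Apart from $\theta$ and independent directions, the data are $y_i=b+St_i$ and the two labels.
For fixed $t_1\ne t_2$, the pair
\[
 (y_1,\ \log|y_2-y_1|)=(b+St_1,\ \log S+\log|t_2-t_1|)
\]
is within total variation $e^{-L}+\bigl|\log|t_2-t_1|\bigr|/L$ of $(b,\log S)$.
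In the limit, then, the only information is in the labels and the sign of $t_2-t_1$.
The labels are independent Bernoulli$(1-\alpha)$ variables because $\int h=0$.
The reflection $t\mapsto1-t$ reverses the sign and preserves the law of the labels, so the sign is an independent fair coin.
The same holds in a quiet cell.

Suppose instead that $d\ge2$ and we see three labelled ring points $x_1,x_2,x_3$, but not $\theta$.
They are almost surely not collinear, so for given $S$ the map $(\theta,b)\mapsto(t(x_i))_{i\le3}$ is an affine bijection of $\R^3$.
The likelihood of the locations equals $(\pi S)^{-3}$ on the preimage $\Pi$ of the unit cube and vanishes elsewhere.
If $\Pi$ lies inside the box on which $(\theta,b)$ is uniform, then, given $S$ and the locations, the $t(x_i)$ are independent and uniform.
The labels then have exactly their quiet law.
Now $\Pi$ contains the true $(\theta,b)$, which is almost surely interior to the box.
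As $S\to0$ with the other variables fixed, the $x_i$ tend to three distinct points of a circle, so $\Pi$ has diameter $O(S)$.
Thus $\Pi$ lies inside the box with probability tending to one.

\emph{Step 3: two priors.}
Let $\beta\le1/200$, to be chosen, and put
\[
 v_0=N\rho,\qquad u_0=9\eps v_0/\alpha\le v_0,\qquad M=\beta/\rho,\qquad q=n/N,\qquad\Lambda=\eps^3(N\rho)^k .
\]
Then
\begin{equation}
\label{signal}
 Mu_0^3v_0^{k-2}=(9/\alpha)^3\beta N\Lambda .
\end{equation}
We shall choose finitely supported measures $\nu_0,\nu_1\le\nu$ on the types, with $\nu_1\ge M[(u_0,v_0)]$ and total mass $\|\nu\|\le M+N/200$.
Take $K\ge\|\nu\|$ widely separated sites.
Under prior $i$, each site independently holds a translated active cell with type distributed as $\nu_i/K$, a quiet cell with type distributed as $(\nu-\nu_i)/K$, or nothing with the remaining probability.
Add a distant atom of mass $\frac12$ with $g=0$, and normalize.
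The marginal coverage is always $1-\alpha$.

The cells have expected total mass at most $2\beta+1/100\le1/50$.
With probability at least $0.96$, the total mass before normalization is therefore at most one.
Consider then an active cell of type $(u_0,v_0)$ with $\omega=1$.
The ball around its centre that reaches to $t=\frac14$ has probability at least $\rho$ and coverage deficit $\alpha u_0/(4v_0+u_0)>\eps$.
Under prior $1$ there are at least $M/4$ such cells, except with probability $8/M$.
So $\delta(\eps,\rho)\ge\beta/4$ with probability at least $0.96-8/M$.

Observe Poisson labelled and unlabelled samples, with intensities $4n$ and $4N$ times the unnormalized measure.
Except with probability $4/n$ they contain at least $n$ and $N$ points, and we run the certificate on random subsets of these sizes.
The sites are now independent, and a cell of type $(u,v)$ has counts $\bj$ with probability
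\[
 \pi_\bj(u,v)=e^{-4(1+q)(u+v)}\,\frac{4^{r+s}q^{j_1+j_3}}{j_1!\,j_2!\,j_3!\,j_4!}\,u^rv^s .
\]
We let $L\to\infty$ with everything else fixed.
By Step~2 and dominated convergence, we may replace $A_\bj$ by $Q_\bj$ for all non-revealing $\bj$, at an arbitrarily small cost in total variation.
The laws of one site under the two priors then differ by
\begin{equation}
\label{difference}
 \frac1K\sum_{\bj\text{ revealing}}\Bigl\{\int\pi_\bj\,\mathrm d(\nu_1-\nu_0)\Bigr\}(A_\bj-Q_\bj).
\end{equation}

It suffices to arrange that $M\ge c\sqrt N$, that $V\le\sigma^2$ with probability at least $0.99$ under prior $0$, and that the modified laws of the data are within total variation $1/10$.
Indeed, for large $n$ the certificate is then run and returns $\hat\delta\ge\beta/4$ with probability at least $0.8$ under prior $1$, and hence at least $0.6$ under prior $0$.
So $\P(\hat\delta\ge\beta/4)\ge\frac12$ under some distribution with $V\le\sigma^2$.

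\emph{Step 4: the sampling term.}
Take $\nu_0=0$, $\nu_1=M[(u_0,v_0)]$ and $\nu=\nu_1+(N/200)[(1,1)]$, so that $V=0$ under prior $0$.
For revealing $\bj$ we have $u_0^rv_0^s\le u_0^3v_0^{k-2}$ and $q^{j_1+j_3}\le q^2$.
By \eqref{difference} and \eqref{signal}, the $\chi^2$-divergence at one site satisfies
\[
 K\chi^2\le\frac{200M^2}N\sum_{\bj\text{ revealing}}\alpha^{-j_1}\frac{\pi_\bj(u_0,v_0)^2}{\pi_\bj(1,1)}
 \le\frac{Cq^2}N\bigl(Mu_0^3v_0^{k-2}\bigr)^2\le C\Bigl(\frac{\beta\Lambda n}{\sqrt N}\Bigr)^2 .
\]
By Pinsker's inequality, the total variation for all the data is at most $(K\chi^2/2)^{1/2}$.
We may therefore take $\beta=c\min\{1,\sqrt N/(n\Lambda)\}$, and then $M\ge\beta N\ge c\sqrt N$.
This proves \eqref{lower} when $\sigma^2/\log^8N\le\sqrt N/n$.

\emph{Step 5: the variance term.}
Suppose $\sigma^2/\log^8N>\sqrt N/n$.
Let $\ell=\lceil\log N\rceil$ and $y_*=1/(4\ell^2)$.
A polynomial $P$ of degree at most $\ell$ satisfies the Markov brothers' inequality $\max|P'|\le2\ell^2\max|P|$ on the unit interval.
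Hence
\[
 \max_{0\le x\le1}|P(x)|\le2\max_{y_*\le x\le1}|P(x)| .
\]
By finite-dimensional duality, evaluation of these polynomials at any $0\le y\le1$ is integration against a finitely supported signed measure on $\{y_*\le x\le1\}$ of norm at most $2$.
Multiplying it by $(y/x)^i$ gives a signed measure $\lambda_{y,i}$ with
\[
 \|\lambda_{y,i}\|\le2(y/y_*)^i,\qquad\int x^r\,\mathrm d\lambda_{y,i}=y^r\quad(i\le r\le\ell).
\]
For $d=1$ put $\lambda^\circ=\lambda_{u_0,3}\otimes[v_0]$.
For $d\ge2$ put
\[
 \lambda^\circ=\lambda_{u_0,3}\otimes\Bigl\{\lambda_{v_0,1}-\Bigl(\int\mathrm d\lambda_{v_0,1}\Bigr)[0]\Bigr\}+\lambda_{u_0,4}\otimes[0].
\]
Then $\int u^rv^s\,\mathrm d\lambda^\circ=u_0^rv_0^s$ for all revealing counts with $r+s\le\ell$.
For $d\ge2$, the first term accounts for $s\ge1$, and the second for $s=0$, where $r\ge4$.
Also $\|\lambda^\circ\|\le10u_0^3v_0^{k-2}/y_*^4$.

Let $\lambda=Me^{4(1+q)(u+v-u_0-v_0)}\lambda^\circ$, with positive and negative parts $\lambda^\pm$, and take
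\[
 \nu_0=\lambda^+,\qquad\nu_1=M[(u_0,v_0)]+\lambda^-,\qquad\nu=\nu_0+\nu_1 .
\]
By \eqref{signal}, $\|\lambda\|\le C\beta N\Lambda\ell^8$.
With $\beta=c\min\{1,\sigma^2/(\Lambda\ell^8)\}$ we obtain $\|\lambda\|\le\sigma^2N/200$ and $M\ge c\sqrt N$.
Under prior $0$, $\E V\le2\alpha^2\|\lambda\|/N\le\sigma^2/400$, so $V\le\sigma^2$ with probability at least $0.99$.

All terms of \eqref{difference} with $r+s\le\ell$ vanish.
The number of points in a cell of type $(u,v)$ is Poisson with mean at most $16\max(u,v)$.
The total variation for all the data is therefore at most
\[
 (Mv_0+\|\lambda\|)\,16^\ell/\ell!\le N\,16^\ell/\ell!,
\]
which tends to zero as $N\to\infty$.
This proves \eqref{lower} in the remaining case.
\end{proof}

The atoms in this construction are not essential.
Adding sufficiently small, bounded, continuous noise to $X$ gives it a density and keeps the bad balls bad.
It increases neither $V$ nor the total variation.

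\subsection{Resolution limit}

Define $\rho^*=N^{-1}(\sqrt N/n)^{1/k}$, the limit shown in Table~\ref{table rates}.

\begin{corollary}[Resolution limit]
\label{corollary resolution}
Fix $d$, $\alpha\le\frac12$ and $\gamma\le1/10$, and let $n\to\infty$ with $n\le N=o(n^2)$.
\begin{enumerate}
\item[(i)] Fix $0<\eps\le\alpha/9$. There are certificates that tend to zero in probability, uniformly over distributions with $p\equiv1-\alpha$, if and only if $\rho/\rho^*\to\infty$.
\item[(ii)] Fix $0<\eps\le\frac14$, and let $N=n$ and $\rho/\rho^*\to0$. For large $n$, every certificate satisfies
\[
 \P\Bigl\{\hat\delta\ge\frac1{3600}\,\frac{\alpha}{\alpha+\eps}\Bigr\}\ge\frac12
\]
under some distribution with $p\equiv1-\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary resolution}]
Since $N\rho^*\to0$, part (i) follows from Theorem~\ref{theorem empirical} and from Theorem~\ref{theorem lower} with $\sigma=0$.

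For (ii), repeat Steps 1--4 with $\omega=1$ and with $h=\alpha$ on $(\alpha/2,1-\alpha/2)$, $h=-(1-\alpha)$ elsewhere.
This $h$ is again symmetric with integral zero.
Drop the condition $j_1\ge2$ from \eqref{revealing}, so that Step~2 makes no use of the random sign.
That condition only supplied the factor $q^2$, and now $q=1$.
Keep $u_0=9\eps v_0/\alpha$, which tends to zero, and take $\beta=\alpha/\{900(\alpha+\eps)\}$.
Cells of type $(u_0,v_0)$ have expected total mass $\beta(1+9\eps/\alpha)\le1/100$, as before.
The ball reaching to $t=\alpha/2$ has deficit $(1-\alpha)\,9\eps/(2+9\eps)>\eps$.
Finally, $K\chi^2=O\{n(n\rho)^{2k}\}\to0$, and the conclusion holds with the value $\beta/4$.
\end{proof}

Beyond the limit, no use of the evaluation data improves on the order of \eqref{markov}, even for a predictor with exact conditional coverage.

\subsection{Prediction sets}

So far $\Gamma$ has been fixed.
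An algorithm could instead choose its sets so as to make them easier to certify.
We show that the threshold does not move.
Suppose only $n$ labelled pairs are available, so that $\rho^*=n^{-1-1/(2k)}$.
Call an algorithm \emph{locally valid} if, for every distribution, its output $\hat\Gamma$ satisfies $\delta(0,\rho)\le\delta_0$ with probability at least $1-\gamma$.
Outside a fraction $\delta_0$ of centres, every ball of probability at least $\rho$ then has coverage at least $1-\alpha$.

\begin{corollary}[Locally valid prediction sets]
\label{corollary sets}
Fix $d$, $\alpha\le\frac12$ and $\gamma<1/10$.
\begin{enumerate}
\item[(i)] Let $\rho/\rho^*\to\infty$. For any $\delta_0>0$ and any pre-trained score, there are levels $\alpha_n\to\alpha$ and a locally valid algorithm with the following property. It returns the inductive conformal set of level $\alpha_n$ with probability tending to one, whenever that set has $V=O_P(n^{-1/2}/\log n)$ relative to its own level.
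\item[(ii)] Let $\rho/\rho^*\to0$. There are $\delta_0,c>0$, depending only on $\alpha$ and $d$, with the following property. For large $n$ and every locally valid algorithm, there is a distribution with $Y\sim\mathcal N(0,1)$ independent of $X$ under which, with probability at least $\frac13$, the mean length $\int|\hat\Gamma(x)|\,\mathrm d\mu$ exceeds the oracle length by $c$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary sets}]
For (i), choose $\eps_n\in(0,\alpha)$ tending to zero so slowly that $\sqrt n\,\eps_n^3\min(1,n\rho)^k\to\infty$, and put $\alpha_n=\alpha-\eps_n$.
Split the data into three parts of order $n$.
Calibrate at level $\alpha_n$ on the first.
On the other two, compute \eqref{certificate} with $(\alpha_n,\eps_n,\gamma/2)$ in place of $(\alpha,\eps,\gamma)$.
If the bound is at most $\delta_0$, return the calibrated set.
Otherwise return a conformal set whose marginal miscoverage is at most $\alpha\delta_0/C_d$ with probability $1-\gamma/2$ \citep{vovk2012}; for small $n$ this may be the whole label space.
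Validity follows from Theorem~\ref{theorem empirical} and \eqref{maximal}.
Under the condition on $V$ we have $\hat U=O_P(n^{-1/2})$, so the bound tends to zero in probability.

For (ii), let $\Phi$ be the standard normal law, $\phi$ its density, and $\Gamma=(-y_\alpha,y_\alpha)$ the oracle interval.
We turn the algorithm into a certificate for $\Gamma$, with $\eps=\alpha/9$ and $N=n$.
Given pairs $(X_l,Z_l)$ from any distribution, draw $Y_l$ from $\Phi$ conditioned on $\Gamma$ if $Z_l=1$, and on its complement otherwise.
Run the algorithm on the resulting pairs.
The conditional law of $Y$ is at most $\Phi/\alpha$, so the conditional coverages of $\hat\Gamma$ and $\Gamma$ differ by at most $\Phi\{\hat\Gamma(x)\triangle\Gamma\}/\alpha$.
Let $\Delta=\int\Phi\{\hat\Gamma(x)\triangle\Gamma\}\,\mathrm d\mu$, and let $\hat\Delta$ be the corresponding average over the unlabelled sample.
Then $|\hat\Delta-\Delta|\le n^{-1/4}$ with probability $1-o(1)$.
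By local validity and \eqref{maximal},
\[
 \hat\delta=\delta_0+C_d(\hat\Delta+n^{-1/4})/(\alpha\eps)
\]
is a certificate of level $1/10$ for large $n$.

Take $\delta_0=c_\alpha/2$ and apply Theorem~\ref{theorem lower} with $\sigma=0$.
It gives a distribution with $p\equiv1-\alpha$, so that $Y\sim\Phi$ is independent of $X$, under which $\Delta\ge c'>0$ with probability at least $\frac12-o(1)$.
Letting the radius of a ball tend to infinity, local validity also gives marginal coverage at least $1-\alpha$ with probability at least $0.9$.
Both events hold with probability at least $\frac13$.
Now
\[
 |\hat\Gamma(x)|-|\Gamma|=\frac{\Phi\{\hat\Gamma(x)\}-(1-\alpha)}{\phi(y_\alpha)}
 +\int_{\hat\Gamma(x)\triangle\Gamma}\Bigl|1-\frac{\phi(y)}{\phi(y_\alpha)}\Bigr|\,\mathrm dy .
\]
On those events the first term has non-negative $\mu$-mean.
Outside a neighbourhood of $\pm y_\alpha$ with $\Phi$-mass $c'/2$, the integrand is at least $c''\phi(y)$ for some $c''>0$.
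The second term therefore has mean at least $c'c''/2$.
\end{proof}

The condition in (i) holds with $V=O_P(1/n)$, uniformly in $\mu$, when the score is continuous and independent of $X$.
This includes the model of (ii) with the score $|Y|$.
In that model, oracle length is attainable above the threshold and not below it.

\section{Discussion}
\label{sec:discussion}

Allowing a small fraction of exceptional inputs is what makes resolutions below $1/n$ possible.
Without it, a single unobserved atom of mass $\rho\ll1/n$ defeats any informative guarantee.
With it, a nearest-neighbour variance is a valid measure of local coverage and has the optimal resolution.
Unlabelled attributes improve that resolution polynomially, and as $N$ approaches $n^2$ it approaches the barrier $n^{-2}$ of \citet{lee2021}.

The exponent does not depend on $d\ge2$, but the constants grow exponentially with $d$, and some such growth is necessary.
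If $d\ge C\log(1/\rho)$, put equal mass on the origin and on $\lfloor1/\rho\rfloor-1$ unit vectors whose mutual distances exceed one.
Setting $p=0$ at the origin halves the coverage on the unit ball around each of the other atoms.
A labelled sample of size $n\ll1/\rho$ does not detect the change.

Our lower bounds are worst cases over the attribute distribution, and prior knowledge of that distribution may allow finer resolutions.
We have not determined the logarithmic factor multiplying $V$, nor the optimal dependence on $\eps$ when $\rho>1/N$.
The numerical constants were not optimized and we report no experiments.
Sharper constants would be needed to use \eqref{certificate} at moderate sample sizes.

\begin{thebibliography}{99}
\small

\bibitem[Barber(2020)]{barber2020}
R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14, 2020.

\bibitem[Barber et~al.(2021)]{barber2021}
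R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Inf. Inference}, 10, 2021.

\bibitem[Batu et~al.(2000)]{batu2000}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith and P.~White. Testing that distributions are close. \emph{FOCS}, 2000.

\bibitem[Braun et~al.(2025)]{braun2025}
S.~Braun, D.~Holzm\"uller, M.~I. Jordan and F.~Bach. Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779, 2025.

\bibitem[Chan et~al.(2014)]{chan2014}
S.-O. Chan, I.~Diakonikolas, P.~Valiant and G.~Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.

\bibitem[Colombo(2026)]{colombo2026}
N.~Colombo. PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023, 2026.

\bibitem[Conrad et~al.(2026)]{conrad2026}
A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines and S.~Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

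\bibitem[Devroye et~al.(2018)]{devroye2018}
L.~Devroye, L.~Gy\"orfi, G.~Lugosi and H.~Walk. A nearest neighbor estimate of the residual variance. \emph{Electron. J. Stat.}, 12, 2018.

\bibitem[Diakonikolas et~al.(2015)]{dkn2015}
I.~Diakonikolas, D.~M. Kane and V.~Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538, 2015.

\bibitem[Diakonikolas et~al.(2023)]{dkl2023}
I.~Diakonikolas, D.~M. Kane and S.~Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

\bibitem[Guan(2023)]{guan2023}
L.~Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika}, 110, 2023.

\bibitem[Henze(1988)]{henze1988}
N.~Henze. A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.}, 16, 1988.

\bibitem[Johnson et~al.(2024)]{johnson2024}
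D.~D. Johnson, D.~Tarlow, D.~Duvenaud and C.~J. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. \emph{ICML}, 2024.

\bibitem[Lee and Barber(2021)]{lee2021}
Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075, 2021.

\bibitem[Lee et~al.(2023)]{lee2023}
Y.~Lee, R.~F. Barber and R.~Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B}, 76, 2014.

\bibitem[Mattila(1995)]{mattila1995}
P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem[Pan et~al.(2018)]{pan2018}
W.~Pan, Y.~Tian, X.~Wang and H.~Zhang. Ball divergence: nonparametric two sample test. \emph{Ann. Statist.}, 46, 2018.

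\bibitem[Stone(1977)]{stone1977}
C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.

\bibitem[Vovk(2012)]{vovk2012}
V.~Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.

\bibitem[Wu and Yang(2019)]{wu2019}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.

\end{thebibliography}

\end{document}
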